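# Outliers that are smooth in the index: a consistency threshold and minimax rates for varying coefficient models with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies pointwise estimation in varying coefficient regression when observations may be missing and a fixed proportion of the records, possibly most of them, are outliers. Outlying responses and covariates may have any joint law, provided it changes smoothly with the index variable. The coefficient function is $\beta$-Hölder, $\beta>1$, with nonvanishing derivative, and the design is nondegenerate. The errors have unknown, possibly heteroskedastic, laws whose characteristic functions are bounded below by a positive function. If the outlier law is polynomial in the index, the uncontaminated rate $n^{-\beta/(2\beta+1)}$ is attained. If it is $\gamma$-Hölder in the index and the error characteristic functions are of order $t^{-\kappa}$, $\kappa>1$, uniformly consistent estimation is possible for $\gamma>\kappa$ and impossible for $\gamma<\kappa$. If $\beta\ge\gamma>\kappa>3/2$ and the response has a bounded conditional density, the minimax rate is $n^{-1/\rho}$, where $\rho=2+1/\beta+(2\kappa-3)/(\gamma+1-\kappa)$. The lower bounds concern linear models with an intercept. Each upper bound comes with an honest confidence set whose diameter has the same order.

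**Keywords** Huber contamination · Local polynomial estimation · MAR · Minimax rate · Honest confidence set

**Mathematics Subject Classification** 62G08 · 62G35 · 62C20

## 1 Introduction

This paper asks when the bias caused by outliers in a varying coefficient model can be removed, rather than only bounded. Robust local estimators were studied by Fan et al. (1994) and, with missing responses, by Boente et al. (2009). Bravo (2019) developed such estimators, together with Wald statistics, for general varying coefficient models with responses and covariates missing at random (MAR). His theory rests on the robust estimating equations being centered at the true coefficient. A fixed proportion of asymmetric outliers generally destroys this centering, so that the estimators converge to the wrong value and the confidence regions lose their coverage.

With unrestricted outliers, as in the model of Huber (1964), no method avoids this problem (Chen et al. 2018). Accordingly, the nonparametric regression rates of Du et al. (2018) and Li and Neykov (2026) contain a term that does not vanish as the sample grows. Some restrictions are known to help. In linear regression with clean Gaussian covariates, Diakonikolas et al. (2026) obtain consistency at an optimal logarithmic rate. Parametric rates are available for additive outliers that are independent of the design (d'Orsi et al. 2021). Smoothness of the outlier law, by contrast, does not in general remove the bias in density estimation (Liu and Gao 2019).

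The closest earlier work is on mixtures of regressions, where variation in a covariate is known to separate components. Ekstrøm and Pipper (2019) estimate a linear regression mixed with a component that does not depend on the predictors. Kitamura and Laage (2018) identify and estimate nonparametric mixtures in which each component is a fixed error law shifted by a regression function. Butucea et al. (2017) treat two components that share a symmetric error law. Here the outliers need not follow any regression, and their proportion and law may both change with the index. The clean error law, the design and the selection probability may vary with the index without any smoothness.

The paper has four results. All the upper bounds assume a nondegenerate design, errors with positive characteristic functions, and a Hölder coefficient function that moves at nonzero speed near the point of interest. First, outliers whose law is polynomial in the index do not change the rate of estimation, whatever their fixed proportion below one (Theorem 1). This covers normal, Student and Laplace errors. Second, for outlier laws that are $\gamma$-Hölder in the index and error characteristic functions of order $t^{-\kappa}$, $\kappa>1$, the threshold for consistency is $\gamma=\kappa$ (Theorems 2 and 3). Third, the minimax rate is determined when $\beta\ge\gamma>\kappa>3/2$ and the response has a bounded conditional density. It is polynomial, and slower than the uncontaminated rate. Fourth, there are honest confidence sets that shrink at the rates of the upper bounds (Proposition 2). The lower bounds are proved for linear models with an intercept.

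The estimator is assembled from pairwise tests, an idea of Le Cam (1973) and Birgé (2006). The tests come from convex separation, as in Goldenshluger et al. (2015). The new ingredient is Lemma 1. It produces oscillating scores that cancel the outliers while their means under the clean model have known signs.

Section 2 describes the model and the estimator, Sect. 3 states the results, Sect. 4 gives examples and Sect. 5 concludes. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm. The Hölder class $\mathcal H(\beta,L)$ consists of the functions on $[0,1]$ whose derivative of order $p=\lceil\beta\rceil-1$ satisfies $\|g^{(p)}(u)-g^{(p)}(u')\|\le L|u-u'|^{\beta-p}$. The letters $c$ and $C$ denote positive constants that depend only on the constants in the assumptions and tuning rules.

## 2 The statistical model and estimator

The sample consists of $n$ independent and identically distributed records $(Y,X,U,\delta)$. The index $U$ is always observed, and $\delta=1$ indicates that the response $Y$ and the covariates $X$ are fully observed. Each record is either clean or an outlier, and its status is not observed. Clean records satisfy

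$$Y=m(X,\alpha(U))+e,$$

where $m$ is known and $\alpha$ is an unknown $\mathbb R^k$-valued function. The leading case is $m(x,a)=x^Ta$. The target is $\alpha(u_0)$.

Define two sub-probability measures by

$$P_u(\cdot)=\Pr\{\text{clean},\ \delta=1,\ (X,Y)\in\cdot\mid U=u\},$$
$$Q_u(\cdot)=\Pr\{\text{outlier},\ \delta=1,\ (X,Y)\in\cdot\mid U=u\}.$$

Let $A=\{a:\|a\|\le M\}$. The clean part of the model satisfies the following assumptions.

**A1** $U$ has a density on $[0,1]$ with values in $[c_U,1/c_U]$.

**A2** There is a known set $\mathcal X$ such that $|m(x,a)-m(x,a')|\le K\|a-a'\|$ for $x\in\mathcal X$ and $a,a'\in A$. For all $u$, $P_u(X\in\mathcal X)\ge\pi_0>0$. There is a function $\varpi$, with $\varpi(s)\to0$ as $s\downarrow0$, such that for all $u$ and all $a,a'\in A$,

$$P_u\{X\in\mathcal X,\ |m(X,a)-m(X,a')|<s\|a-a'\|\}\le\varpi(s).$$

**A3** Under $P_u$ and given $X=x$, the error has a real characteristic function satisfying $\lambda(t)\le\varphi(t\mid x,u)\le\bar\lambda(t)$ for $t\ge0$, where $\lambda$ and $\bar\lambda$ are positive and nonincreasing.

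**A4** $\alpha\in\mathcal H(\beta,L)$ with $\beta>1$, $\sup_u\|\alpha(u)\|\le M/2$, and $\|\alpha(u)-\alpha(u')\|\ge s_0|u-u'|$ for some $s_0>0$.

The interval $[0,1]$ can stand for a small neighborhood of $u_0$, so A4 essentially requires a nonzero derivative at $u_0$. If the selection of clean records depends only on $(X,U)$, as under the MAR condition of Bravo (2019), then A3 is a condition on the population errors. The only limit on the amount of contamination and missingness is $\pi_0>0$.

The outliers satisfy one of two conditions, each required for every measurable $H(x,y)$ with $|H|\le1$:

**(P)** $u\mapsto\int H\,dQ_u$ is a polynomial of degree less than $J$.

**(S)** $u\mapsto\int H\,dQ_u$ belongs to $\mathcal H(\gamma,L')$. In this case put $J=\lceil\gamma\rceil$.

Three classes of models are considered, each satisfying A1–A4 with fixed constants.

- $\mathcal P$: condition (P) holds, $\lambda$ is arbitrary and $\bar\lambda\equiv1$.
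- $\mathcal S_0$: condition (S) holds, $\lambda(t)=c_\lambda(1+t^2)^{-\kappa/2}$ and $\bar\lambda(t)=c_\lambda^{-1}(1+t^2)^{-\kappa/2}$, where $\kappa>1$ and $0<c_\lambda\le1$. Such errors are ordinary smooth in the sense of Fan (1991).
- $\mathcal S_1$: the members of $\mathcal S_0$ in which $Y$, given $(X,U,\delta=1)$, has a density bounded by $B_0$.

The estimator applies a sinusoid $y\mapsto\mathrm{Re}(c_je^{ity})$ to the response of a record with index $u_j$. By A3, its clean conditional mean is a positive multiple of its value at the true regression. The sign of that mean is therefore known. If the vector $(c_j)$ is orthogonal to polynomials evaluated at the $u_j$, the outlier contributions cancel, exactly under (P) and approximately under (S).

**Blocks.** By reflection, assume $u_0\le1/2$. Let $R=R(J)$ be the integer in Lemma 1. Choose a bandwidth $h$ and a spacing $b$ such that $h/b$ is an integer power of two and $R\max(h,b)\le1/2$. Fix $s_1\in(0,1]$ with $R^2\varpi(s_1)\le\pi_0/2$, and put

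$$b_0=\min(h,b/2),\qquad F=\max(1,h/b),\qquad T=\frac{4R}{s_0s_1b}.$$

The *cells* are the intervals $[u_0+jb,\,u_0+jb+b_0)$, $0\le j<RF$. Divide them into $F$ groups of $R$ consecutive cells. Retain the first $N_0=\lfloor c_Unb_0/2\rfloor$ records in each cell, whether complete or not. Within each group, the records of equal rank in their cells form a *block*. This gives $N=FN_0$ disjoint blocks of $R$ records. If some cell has too few records, set the estimator to zero.

**Candidates.** The *pieces* are the intervals $[u_0+jFb,\,u_0+jFb+h)$, $0\le j<R$. Every cell lies in a piece, and cells cover at least half of every piece. Consider functions that, on a piece with left endpoint $\bar u$, have the form

$$g(u)=h^\beta\sum_{r=0}^p\nu_r\{(u-\bar u)/h\}^r,\qquad \nu_r\in\mathbb Z^k .$$

Each has $D=Rk(p+1)$ integer coefficients. Write $|g-g'|$ for the largest absolute difference between corresponding integer coefficients. Let $\mathcal G$ be the finite set of such functions that take values in $A$ and satisfy

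$$\|g(u)-g(u')\|\ge s_0b/4\quad\text{for } u,u' \text{ in different cells.}\tag{1}$$

**Scores.** For indices $u_1,\dots,u_R$ and vectors $a,a'\in\mathbb R^R$, let $\mathcal C_t(a,a')$ be the set of $c\in\mathbb C^R$ such that, for all $j$,

$$|c_j|\le1,\qquad \sum_{l=1}^Rc_lu_l^r=0\ \ (0\le r<J),\qquad \mathrm{Re}(c_je^{ita_j})\ge0\ge \mathrm{Re}(c_je^{ita'_j}).\tag{2}$$

This set is compact and convex and contains zero. Let $c^{(l)}$ be the maximizer of $\mathrm{Re}(c_le^{ita_l})$ over it with least Euclidean norm, and put $c(t)=R^{-1}\sum_lc^{(l)}$. This choice is Borel in all its arguments by the measurable maximum theorem.

Given $g,g'\in\mathcal G$, a block with indices $u_1<\dots<u_R$ and a covariate value $x$, let $c(t,x)$ be this vector for $a_j=m(x,g(u_j))$ and $a_j'=m(x,g'(u_j))$. Define

$$H_j(x,y)=\frac{1\{x\in\mathcal X\}}{T}\int_T^{2T}\mathrm{Re}\{c_j(t,x)e^{ity}\}\,dt .$$

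Let $S(g,g')$ be the average over the blocks of $\sum_{j=1}^R\delta_jH_j(X_j,Y_j)$.

**Estimator.** Put $V=1$ for $\mathcal P$ and $\mathcal S_0$, and $V=2\pi B_0/T$ for $\mathcal S_1$. Define

$$\mathrm{pen}(\ell)=2R\{(V\ell/N)^{1/2}+\ell/N\},\qquad \ell(g,g')=(D+2)\log(2+2|g-g'|),$$

$$\Upsilon(g)=\max_{g'\in\mathcal G}\big[S(g',g)-\mathrm{pen}\{\ell(g',g)\}\big].$$

The estimator is $\widehat\alpha(u_0)=\widehat g(u_0)$, where $\widehat g$ minimizes $\Upsilon$ over $\mathcal G$ (it is zero if $\mathcal G$ is empty). It uses the constants of the class, but no estimate of the selection probability, the error law or the outlier law.

## 3 Asymptotic results

### 3.1 Estimation

**Theorem 1** *Let $b$ be fixed and $h\asymp n^{-1/(2\beta+1)}$. Then*

$$\sup_{\mathcal P}E\|\widehat\alpha(u_0)-\alpha(u_0)\|\le Cn^{-\beta/(2\beta+1)}.$$

The next theorem allows the outlier law to depend on the index nonparametrically. For $\iota\in\{0,1\}$ and $\gamma>\kappa$, put

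$$r_{n,\iota}=n^{-1/\rho_\iota},\qquad \rho_\iota=\frac1\beta+\frac{2\gamma-\iota}{\gamma+1-\kappa}=2+\frac1\beta+\frac{2\kappa-2-\iota}{\gamma+1-\kappa}.$$

**Theorem 2** *Let $\gamma>\kappa>1$ and $\iota\in\{0,1\}$. Take $h^\beta\asymp r_{n,\iota}$ and $b^{\gamma+1-\kappa}\asymp r_{n,\iota}$. Then*

$$\sup_{\mathcal S_\iota}E\|\widehat\alpha(u_0)-\alpha(u_0)\|\le Cr_{n,\iota}.$$

For the lower bounds, let $m(x,a)=x^Ta$, with the first covariate equal to one, and fix any $\varepsilon\in(0,1)$. Consider the submodel in which $U$ is uniform, nothing is missing, a record is an outlier with probability $\varepsilon$ whatever its index, and $X$ is independent of everything else. Suppose that this design satisfies A2, that $M>4s_0$, and that $B_0\ge1+\sup f_\kappa$. Here $f_\kappa$ is the density with characteristic function $(1+t^2)^{-\kappa/2}$.

**Theorem 3** *In this submodel the following statements hold, even when $\varepsilon$, the design and the error law are known. The infima are over all estimators, and $n$ is sufficiently large.*

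*(i) If $\gamma<\kappa$, two members of $\mathcal S_1$ have the same observable law and different values of $\alpha(u_0)$. With normal errors, the same failure of identification occurs under (S) for every $\gamma$.*

*(ii) If $\beta\ge\gamma>\kappa>3/2$, then $\inf_{\widetilde\alpha}\sup_{\mathcal S_1}E\|\widetilde\alpha-\alpha(u_0)\|\ge c\,r_{n,1}$.*

*(iii) If $\lambda(t)\le e^{-t^2/2}$, then $\inf_{\widetilde\alpha}\sup_{\mathcal P}E\|\widetilde\alpha-\alpha(u_0)\|\ge c\,n^{-\beta/(2\beta+1)}$.*

Thus $\gamma=\kappa$ separates nonidentification from estimation at a polynomial rate. Under the conditions of (ii), the minimax rate over $\mathcal S_1$ is exactly $r_{n,1}$.

**Remark 1** When the regression moves smoothly at nonzero speed, a clean law with error density $f_\kappa$ has smoothness $\kappa$ in $u$, measured in total variation. The threshold therefore compares how smoothly the outliers and the clean data change with the index.

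Neither the movement required in A4 nor the positivity required in A3 can simply be dropped.

**Proposition 1** *Let $m(x,a)=a$ and $\varepsilon\in(0,1)$, and suppose that $Q_u$ does not depend on $u$. Then $\alpha(u_0)$ can fail to be identified (i) when $\alpha$ is constant and the errors are normal, and (ii) when $\alpha$ is linear with nonzero slope and the errors are only assumed symmetric and unimodal.*

### 3.2 Inference

Put $C_0=L+(p+1)k^{1/2}$, and let $\eta=0$ under (P) and $\eta=L'(Rb)^\gamma$ under (S). Define

$$B=2RKC_0T\bar\lambda(T)h^\beta+R^2\eta .$$

For $\tau\in(0,1)$, let

$$\widehat{\mathcal I}=\big\{a:\ \|a-g(u_0)\|\le C_0h^\beta\text{ for some }g\in\mathcal G\text{ with }\Upsilon(g)\le B+\mathrm{pen}(\log(1/\tau))\big\}.$$

If some cell has too few records, set $\widehat{\mathcal I}=A$.

**Proposition 2** *Under the conditions of Theorem 1 or Theorem 2, for all sufficiently large $n$ and uniformly over the class,*

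$$\Pr\{\alpha(u_0)\in\widehat{\mathcal I}\}\ge1-\tau,\qquad E\,\mathrm{diam}(\widehat{\mathcal I})\le C_\tau h^\beta .$$

The diameter has the order of the corresponding estimation rate. By comparison, if the outlier law is unrestricted and the proportion of outliers is unknown, honest intervals for a normal mean cannot shrink faster than $(\log n)^{-1/2}$, even on clean data (Luo and Gao 2024).

## 4 Examples

In the linear model with an intercept, take $\mathcal X=\{\|x\|\le K\}$. Then A2 holds if this set has $P_u$-mass at least $\pi_0$ and the other covariates have a uniformly bounded density under $P_u$.

**Recording and linkage errors.** Suppose that each record, with a probability not depending on $U$, has $(X,Y,\delta)$ replaced by an independent draw from a fixed unknown law. The draw could be a placeholder code, a bad leverage point or the data of another unit. Then (P) holds with $J=1$. Several such sources, with probabilities that are polynomials in $u$, also satisfy (P). Assumption A3 holds for normal, Student, Cauchy, logistic and Laplace errors with any bounded measurable scale $\sigma(x,u)$, since these are scale mixtures of normals. Under A1, A2 and A4 with $\beta=2$, Theorem 1 gives the usual local linear rate $n^{-2/5}$.

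**Laplace errors.** Laplace errors with scale bounded away from zero and infinity have $\kappa=2$. Suppose that $Q_u$ has a density, with respect to any fixed measure, whose first three derivatives in $u$ are continuous and have uniformly bounded $L_1$ norms. Then (S) holds with $\gamma=3$. This includes point masses at fixed locations with smoothly varying frequency, and outliers from a fixed law thinned by a logit selection probability in $(X,U)$. For $\beta=3$, Theorem 2 gives the rate $n^{-3/10}$. With a bounded response density the minimax rate is $n^{-6/17}$, compared with $n^{-3/7}$ without outliers. If only $\gamma<2$ is assumed, consistent estimation over the class is impossible.

## 5 Conclusions

Under A1–A4, the movement of a varying coefficient can be used to remove the bias caused by any fixed proportion of outliers below one. Outlier laws that are polynomial in the index cost nothing in rate. For Hölder outlier laws and ordinary smooth errors there is a threshold at $\gamma=\kappa$.

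Several questions remain open. The boundary $\gamma=\kappa$ is not treated, and the rates in Theorem 2 are proved optimal only under the conditions of Theorem 3(ii). Binary and count response models are not covered. Finally, the estimator serves to establish what is attainable: its constants are very large and its tuning depends on the class, so a practical adaptive version is still needed.

## Appendix: Proofs

### A.1 Existence of the scores

**Lemma 1** *For every $J$ there is an integer $R$ with the following property. Let $u_j\in[u+(j-1)b,\,u+(j-\tfrac12)b]$ for $j=1,\dots,R$. Suppose that the coordinates of $a\in\mathbb R^R$ are at mutual distance at least $\Delta>0$, that the same holds for $a'$, and that $T\ge R/\Delta$. Then, for each $l$,*

$$\max_{c\in\mathcal C_t(a,a')}\mathrm{Re}(c_le^{ita_l})\ge\tfrac1{200}\min(T|a_l-a_l'|,1)$$

*on a set of $t\in[T,2T]$ of measure at least $T/2$.*

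*Proof* Put $\varsigma=(65J)^{-J}$, $\zeta=10^{-6}\varsigma^2$ and $R=\lceil240J/\zeta^2\rceil$. Products and functions of vectors are taken coordinatewise, and $\langle z\rangle=R^{-1}\sum_jz_j$. Let $\mathcal V$ and $\mathcal V_2$ be the spaces of vectors of values at $u_1,\dots,u_R$ of complex polynomials of degree less than $J$ and $2J$, respectively.

*Step 1: polynomials are rarely small.* For $v\in\mathcal V$,

$$|v_j|\ge\varsigma\|v\|_\infty\quad\text{for all but at most } R/8\text{ indices}.\tag{3}$$

For $v\neq0$, factor the polynomial and discard the indices for which $u_j$ is within $Rb/(64J)$ of a root. At most $J\{R/(32J)+2\}\le R/8$ indices are discarded. For a remaining $j$, any $j'$ and any root $w$, we have $|u_{j'}-w|\le|u_j-w|+Rb\le65J|u_j-w|$. Multiplying over the roots proves (3).

*Step 2: choice of frequencies.* Let $t$ be uniform on $[T,2T]$. Take a fixed $\theta$ with $\|\theta\|_\infty\le1$ and a vector $y\in\mathbb R^R$ with coordinates at mutual distance at least $\Delta$. Put

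$$Z(\theta,y)=\sup\{|\langle\theta ve^{-ity}\rangle|:v\in\mathcal V_2,\ \|v\|_\infty\le1\}.$$

For $j\ne j'$, $|Ee^{-it(y_j-y_{j'})}|\le2/(T\Delta)\le2/R$. Hence $E|\langle\theta ve^{-ity}\rangle|^2\le3/R$ whenever $\langle|v|^2\rangle=1$. Expanding in an orthonormal basis of $\mathcal V_2$ and applying the Cauchy–Schwarz inequality gives $EZ(\theta,y)^2\le6J/R$.

Also, for every real $d$,

$$\Pr\{|\sin td|<10^{-2}\min(T|d|,1)\}\le1/10.\tag{4}$$

If $T|d|\le\pi/4$, the event is empty. Otherwise, the interval $[T|d|,2T|d|]$ meets at most $T|d|/\pi+2$ components of $\{|\sin|<10^{-2}\}$. Each has length at most $\pi/100$, so the probability is at most $9/100$.

Put $d_j=a_j-a_j'$ and $\mathcal L=\{j:2T|d_j|\le\pi\}$. Let $\sigma_j\in\{-1,1\}$ satisfy $\sigma_jd_j\ge0$. Consider three events:

- (a) $Z(1,a)$, $Z(1,a')$, $Z(\sigma1_{\mathcal L},a)$ and $Z(1_{\mathcal L},2a)$ are all at most $\zeta$.
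- (b) $|\sin(td_j/2)|\ge1/200$ for at least half of the indices $j\notin\mathcal L$.
- (c) $|\sin td_l|\ge10^{-2}\min(T|d_l|,1)$.

By Markov's inequality and (4), they fail with probabilities at most $0.1$, $0.2$ and $0.1$. Fix any $t$ at which all three hold.

*Step 3: separation.* Let $z_j=A_je^{ita_j}-A_j'e^{ita_j'}$, with arbitrary $A_j,A_j'\ge0$. We show that

$$\langle|z-v|\rangle\ge\zeta\|v\|_\infty\qquad(v\in\mathcal V).\tag{5}$$

By homogeneity, assume $\|v\|_\infty=1$, and write $r=\langle|z-v|\rangle$.

Suppose first that $|\mathcal L|\ge R/2$, and put $w_j=\mathrm{Im}(v_je^{-ita_j})$. For $j\in\mathcal L$,

$$\sigma_j\,\mathrm{Im}(z_je^{-ita_j})=\sigma_jA_j'\sin td_j\ge0,$$

so $|w_j|\le\sigma_jw_j+2|z_j-v_j|$. By (a), $\langle1_{\mathcal L}|w|\rangle\le\zeta+2r$. On the other hand,

$$|w_j|\ge w_j^2=\tfrac12\{|v_j|^2-\mathrm{Re}(v_j^2e^{-2ita_j})\},$$

and $v^2\in\mathcal V_2$. Thus (3) and (a) give $\langle1_{\mathcal L}|w|\rangle\ge3\varsigma^2/16-\zeta/2$. Therefore $r\ge\zeta$.

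Suppose next that $|\mathcal L|<R/2$. For every $j$,

$$\mathrm{Re}\{z_j(e^{-ita_j}-e^{-ita_j'})\}=(A_j+A_j')(1-\cos td_j)\ge|z_j|(1-\cos td_j).$$

Replacing $z$ by $v$ on both sides and using (a) yields $\langle|v|(1-\cos td)\rangle\le2\zeta+4r$. By (b) and (3), at least $R/8$ indices satisfy both $|v_j|\ge\varsigma$ and $1-\cos td_j\ge10^{-4}/2$. The left side is therefore at least $10^{-4}\varsigma/16\ge6\zeta$. Again $r\ge\zeta$, which proves (5).

*Step 4: duality.* If $d_l=0$ there is nothing to prove. Otherwise, let $\mathcal K$ be the convex set of all vectors $z-v$ as above with $A_l\ge1$. For such vectors, (5) and $\zeta R\ge1$ give

$$|\sin td_l|\le|\mathrm{Im}(z_le^{-ita_l'})|\le|z_l-v_l|+\|v\|_\infty\le2\sum_j|z_j-v_j|.$$

Thus $\mathcal K$ does not meet the open $\ell_1$ ball of radius $|\sin td_l|/2$. By the separating hyperplane theorem, there is $c$ with $\|c\|_\infty=1$ such that

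$$\mathrm{Re}\sum_jc_j(z_j-v_j)\ge|\sin td_l|/2\quad\text{on }\mathcal K.$$

Since $\mathcal V$ is a complex subspace, $\sum_jc_jv_j=0$ for all $v\in\mathcal V$. Letting each $A_j$ or $A_j'$ tend to infinity gives the sign conditions in (2). Finally, taking $A_l=1$ and all other coefficients zero gives $\mathrm{Re}(c_le^{ita_l})\ge|\sin td_l|/2$. The lemma follows from (c). ∎

### A.2 Means of the test statistics

Expectations and probabilities are now conditional on which cell, if any, contains each $U_i$, on the event that every cell has enough records. The blocks are then independent.

On each piece, take the Taylor polynomial of $\alpha$ at the left endpoint and round its coefficients to the lattice. The resulting function $g_0$ satisfies $\|g_0-\alpha\|\le C_0h^\beta$ on the pieces. By A4, $g_0\in\mathcal G$ whenever

$$C_0h^\beta\le\min(M/2,\ s_0b/8).\tag{6}$$

**Lemma 2** *Assume A1–A4, either (P) or (S), and (6). For every $g\in\mathcal G$,*

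$$ES(g,g_0)\le B,\qquad ES(g_0,g)\ge c\lambda(2T)\min(Th^\beta|g-g_0|,1)-B .$$

*Proof* Fix the indices $u_1,\dots,u_R$ of a block. Its conditional mean is $\sum_j\int H_j\,d(P_{u_j}+Q_{u_j})$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^R$ onto the orthogonal complement of the vectors $(u_j^r)_j$, $0\le r<J$. By (2), $H_j=\sum_l\Pi_{jl}H_l$. Hence

$$\sum_j\int H_j\,dQ_{u_j}=\sum_l\sum_j\Pi_{jl}\int H_l\,dQ_{u_j}.$$

For each $l$, the function $u\mapsto\int H_l\,dQ_u$ is within $\eta$ of a polynomial of degree less than $J$ on the range of the block. The projection annihilates that polynomial, and $|\Pi_{jl}|\le1$. The outlier contribution is therefore at most $R^2\eta$ in absolute value.

By A3, the clean contribution is

$$\sum_j\int_{\mathcal X}\frac1T\int_T^{2T}\varphi(t\mid x,u_j)\,\mathrm{Re}\{c_j(t,x)e^{itm(x,\alpha(u_j))}\}\,dt\,P_{u_j}(dx).$$

Replacing $\alpha$ by $g_0$ in the exponent changes this by at most $2RKC_0T\bar\lambda(T)h^\beta$. After this replacement, (2) shows that every integrand is nonpositive for $S(g,g_0)$ and nonnegative for $S(g_0,g)$. This proves the first inequality.

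For the second, consider the $l$th term. Apply A2 to the pairs of values of $g_0$ within the block, to those of $g$, and to the pair $(g_0(u_l),g(u_l))$. There are at most $R^2$ pairs. On a subset of $\mathcal X$ of $P_{u_l}$-mass at least $\pi_0/2$, the map $m(x,\cdot)$ preserves each of these distances up to the factor $s_1$. By (1), Lemma 1 applies there with $\Delta=s_0s_1b/4$. Since $c(t,x)$ averages $R$ feasible vectors, one of which is $c^{(l)}$, the $l$th term is at least

$$\frac{\pi_0\lambda(2T)}{800R}\min\{Ts_1\|g_0(u_l)-g(u_l)\|,1\}.$$

The index of a retained record has density at least $c_U^2/b_0$ on its cell, and $Fb_0\le h$. Averaging over the indices and the blocks gives

$$ES(g_0,g)\ge\frac{c\lambda(2T)}h\int_{\text{cells}}\min\{T\|g_0(u)-g(u)\|,1\}\,du-B.$$

On some piece, one coordinate of $g-g_0$ is a polynomial in $(u-\bar u)/h$ with a coefficient of modulus $h^\beta|g-g_0|$. By equivalence of norms and the factorization argument of Step 1, its modulus is at least $ch^\beta|g-g_0|$ outside a subset of measure $h/4$. Cells cover at least $h/2$ of the piece, and the result follows. ∎

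### A.3 Proofs of Theorems 1 and 2 and Proposition 2

Put $\Lambda=\lambda(2T)Th^\beta$. In both theorems, $N\asymp nh$ and, for large $n$,

$$B\le C\Lambda,\qquad V/N\le C\Lambda^2,\qquad NV\ge1,\qquad Th^\beta\le n^{-c},\qquad nb_0\ge n^c.\tag{7}$$

In Theorem 1 this holds because $T$ is fixed, $\eta=0$ and $(nh)^{-1}\asymp h^{2\beta}$. In Theorem 2 it follows from $\gamma>\kappa>1$ and

$$h^\beta\asymp T^{-(\gamma+1-\kappa)},\quad \Lambda\asymp\eta\asymp T^{-\gamma},\quad \bar\lambda(T)\asymp\lambda(2T),\quad V\asymp T^{-\iota},\quad nh\asymp T^{2\gamma-\iota}.$$

In particular, (6) holds for large $n$. By Chernoff's bound, the probability that some cell has too few records is at most $RF\exp(-c_Unb_0/8)\le1/n$ for large $n$.

Each block statistic is bounded by $R$, and its second moment is at most $R^2V$. For $\mathcal S_1$ this uses the density bound and Plancherel's identity, which gives $\int H_j(x,y)^2dy\le2\pi/T$. By Bernstein's inequality, each one-sided deviation of $S(g,g')$ from its mean exceeds $\mathrm{pen}(\ell)$ with probability at most $e^{-\ell}$. The function $\mathrm{pen}$ is subadditive, and

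$$\sum_{g\in\mathcal G}e^{-\ell(g,g_0)}\le\sum_{j\ge0}(2j+1)^D(2j+2)^{-D-2}<\tfrac12 .$$

Fix $\ell_0>0$. A union bound and Lemma 2 show that, with probability at least $1-e^{-\ell_0}$,

$$\Upsilon(g_0)\le B+\mathrm{pen}(\ell_0)\tag{8}$$

and, for every $g\in\mathcal G$,

$$\Upsilon(g)\ge c\Lambda\min\{|g-g_0|,(Th^\beta)^{-1}\}-B-2\,\mathrm{pen}\{\ell(g,g_0)\}-\mathrm{pen}(\ell_0).\tag{9}$$

By (7), $\mathrm{pen}(\ell)\le C\Lambda(1+\ell)$. On the event (8)–(9), every $g$ with $\Upsilon(g)\le B+\mathrm{pen}(\ell_0)$ therefore satisfies

$$\min\{|g-g_0|,(Th^\beta)^{-1}\}\le C\{1+\ell_0+\log(2+2|g-g_0|)\}.$$

Candidates are bounded and $h^\beta\ge c/n$, so $|g-g_0|\le Cn$. For $\ell_0\le\log n$, the right side is at most $C\log n$, which is less than $(Th^\beta)^{-1}$ for large $n$. The minimum thus equals $|g-g_0|$. It follows that $|g-g_0|\le C(1+\ell_0)$, and so

$$\|g(u_0)-\alpha(u_0)\|\le C(1+\ell_0)h^\beta.\tag{10}$$

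By (8), this applies to $\widehat g$. Integrating the tail bound up to $\ell_0=\log n$ and using boundedness of the loss gives a risk of at most $Ch^\beta+C/n\le Ch^\beta$. This proves both theorems.

Taking $\ell_0=\log(1/\tau)$ in (8) proves the coverage statement, because $\widehat{\mathcal I}=A$ when a cell has too few records. For $\log(1/\tau)\le\ell_0\le\log n$, (10) applies to every $g$ used in $\widehat{\mathcal I}$. The same integration bounds the expected diameter. ∎

### A.4 Proof of Theorem 3

Set all coefficients other than the intercept to zero, so that $X$ can be ignored. Let

$$\alpha_0(u)=2s_0u,\qquad \alpha_1(u)=\alpha_0(u)+d\,\psi\{(u-u_0)/h\},$$

where $\psi$ is smooth, $0\le\psi\le1$ and $\psi(0)=1$. For (i), take $\psi\equiv1$, $h=1$ and $d$ small and fixed. For (ii) and (iii), take $\psi$ supported in $[-1,1]$ and $d=c_2h^\beta$ with $c_2$ small. Both functions satisfy A4, since $\beta>1$.

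Let the errors have density $f_\kappa$. Let $\chi$ be a smooth even function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Write $f_\kappa=\sum_{j\ge0}\phi_j$, where the Fourier transform of $\phi_j$ is that of $f_\kappa$ multiplied by $\chi(t)$ for $j=0$, and by $\chi(2^{-j}t)-\chi(2^{1-j}t)$ for $j\ge1$. Fourier inversion and two integrations by parts give

$$|\phi_j^{(r)}(y)|\le C_r2^{j(1+r-\kappa)}(1+2^j|y|)^{-2}.\tag{11}$$

For a cutoff $T\in[1,\infty]$, put

$$G_j(u,y)=\phi_j(y-\alpha_1(u))-\phi_j(y-\alpha_0(u)),\qquad G=\sum_{2^j\le T}G_j .$$

Let $q$ be the standard Cauchy density. By (11), $|G_j|\le C\min(1,2^jd)2^{j(1-\kappa)}q$. Since $\kappa>1$, it follows that $|G|\le\varepsilon q$ for small $d$. Moreover $\int G\,dy=0$.

We may therefore give the outlying responses the density $q+(1-\varepsilon)G/\varepsilon$ under $\alpha_0$, and the density $q$ under $\alpha_1$. The observable conditional densities $\mu_0$ and $\mu_1$ are bounded by $B_0$, and

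$$\mu_1-\mu_0=(1-\varepsilon)\sum_{2^j>T}G_j,\qquad \mu_1\ge\varepsilon q.\tag{12}$$

To check (S), put $\Omega_j=2^j+1/h$. If $2^jd\le1$, or if $\psi\equiv1$, then

$$\int|\partial_u^rG_j(u,y)|\,dy\le C\min(1,2^jd)\,2^{-j\kappa}\Omega_j^r,\qquad 0\le r\le J.\tag{13}$$

Indeed, when $2^jd\le1$, write

$$G_j=-(\alpha_1-\alpha_0)\int_0^1\phi_j'\{y-\alpha_0-s(\alpha_1-\alpha_0)\}\,ds.$$

The $r$th derivative of $\alpha_1-\alpha_0$ is at most $Cd\Omega_j^r$. For $r\ge1$, that of $2^j\{\alpha_0+s(\alpha_1-\alpha_0)\}$ is at most $C\Omega_j^r$. Now apply (11) and the chain rule. When $\psi\equiv1$ and $2^jd>1$, differentiate the two terms of $G_j$ separately.

Interpolate between $r=J-1$ and $r=J$ in (13). For $|H|\le1$, the $\gamma$-Hölder constant of $u\mapsto\int HG\,dy$ is then at most

$$C\sum_{2^j\le T}\min(1,2^jd)\,2^{-j\kappa}\Omega_j^\gamma.\tag{14}$$

(i) Take $T=\infty$. Since $\gamma<\kappa$, (14) tends to zero with $d$, by dominated convergence. Thus (S) holds for a small fixed $d>0$, and $\mu_0=\mu_1$ by (12). The normal density satisfies (11) for every $\kappa$, which proves the second assertion.

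(ii) Take $h^\beta=r_{n,1}$ and $T=h^{-\beta/(\gamma+1-\kappa)}$, so that $Td\le1$. Since $\beta\ge\gamma$, (14) is at most $Cd(T^{\gamma+1-\kappa}+h^{-\gamma})\le Cc_2$. Hence (S) holds for small $c_2$.

By (11) and the integral representation of $G_j$,

$$\Big(\int G_j^2/q\,dy\Big)^{1/2}\le Cd\,2^{j(3/2-\kappa)}.$$

Also, $G_j$ vanishes for $|u-u_0|>h$. Since $\kappa>3/2$, (12) bounds the chi-squared divergence between the laws of one record by

$$Chd^2T^{3-2\kappa}=Cc_2^2r_{n,1}^{\rho_1}=Cc_2^2/n.$$

For small $c_2$, the two sample laws are within total variation distance $1/2$, while $\alpha_1(u_0)-\alpha_0(u_0)=d$. Le Cam's two-point bound (Tsybakov 2009, Chap. 2) gives a risk of at least $d/8$.

(iii) Use standard normal errors, $h=n^{-1/(2\beta+1)}$ and the outlier density $q$ under both hypotheses. By convexity, the Kullback–Leibler divergence between the sample laws is at most $nhd^2=c_2^2$. The same two-point bound applies. ∎

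### A.5 Proof of Proposition 1

Let $G$ be the clean density of $Y$ under $\alpha_1$ minus that under $\alpha_0$. It suffices to make $G$ independent of $u$, with $|G|\le\varepsilon q$. The outlier densities $q+(1-\varepsilon)G/\varepsilon$ under $\alpha_0$ and $q$ under $\alpha_1$ then give the same observable law.

For (i), take standard normal errors, $\alpha_0\equiv0$ and $\alpha_1\equiv d$, with $d$ small.

For (ii), take $\alpha_0(u)=u/2$ and $\alpha_1=\alpha_0+d$, with $d\le1/2$. Under $\alpha_0$, let the error be an equal mixture of $N(\pm\alpha_1(u),1)$. Under $\alpha_1$, let it be an equal mixture of $N(\pm\alpha_0(u),1)$. These laws are symmetric and unimodal. The two laws of $Y$ share the component $N(\alpha_0(u)+\alpha_1(u),1)$, and their other components are $N(-d,1)$ and $N(d,1)$. Thus $G$ does not depend on $u$, and $|G|\le\varepsilon q$ for small $d$. ∎
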